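\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}

\title{Stochastic Mirror Descent for Huge-Scale Sparse Problems with Total Work Nearly Linear in $1/\e$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Subgradient methods for huge-scale sparse problems have very cheap iterations, but need about $\e^{-2}$ of them. We give a stochastic Mirror Descent that keeps the cheap iterations and needs about $\e^{-1}$. Let each row and column of $A$ have at most $s$ nonzeros and Euclidean norm at most $M$, and let $Ax\le b$ have a solution of $\ell_1$-norm at most $R$. Given access to rows and columns and the list of constraints violated at the origin, the method satisfies all constraints up to $\e\le MR$ in $\tO(sMR/\e)$ expected arithmetic operations, independently of the dimensions of $A$. This is optimal up to logarithmic factors when $s\ge4$ and $MR/\e\ge480s$. For matrices of the same class, the method solves matrix games and linearly constrained convex quadratic programs on the simplex in nearly linear time plus $\tO(sM/\e)$.
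\end{abstract}

\IEEEpeerreviewmaketitle

\section{Introduction}

In a huge-scale problem even one operation with a full vector is expensive. Nesterov \cite{Nesterov14} observed that for sparse piecewise linear functions a subgradient step can be made in time logarithmic in the dimension. Randomized Mirror Descent (MD) has the same property \cite{GK}. Bayandina \cite{Bayandina} proposed an adaptive stochastic MD for such problems with functional constraints. Her example is a quadratic function on the simplex under sparse linear constraints, with the gradient estimated by one random column. All these methods make about $\e^{-2}$ steps. Smoothing and Mirror Prox \cite{Nesterov05}, \cite{Nemirovski04} make about $\e^{-1}$ steps, but each step reads the whole matrix. This paper shows that the low cost of a step and the fast rate can be had together.

Call $A$ an \emph{$(s,M)$-matrix} if each of its rows and columns has at most $s$ nonzeros and Euclidean norm at most $M$. Let $\nnz$ be the total number of nonzeros. We prove the following.

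\begin{itemize}
\item A feasible system $Ax\le b$ with an $(s,M)$-matrix and a solution of $\ell_1$-norm $R$ is solved to accuracy $\e\le MR$ in expected time $\tO(sMR/\e)$, given the constraints violated at the origin. The dimensions do not enter even the logarithms, $R$ need not be known, and the answer is always correct (Theorem~\ref{th_lin}).
\item For $s\ge4$ and $MR/\e\ge480s$, every randomized method for this class reads $\Omega(sMR/\e)$ entries of $A$ (Theorem~\ref{th_low}).
\item Matrix games and the convex case of the example in \cite{Bayandina}, with $(s,M)$-matrices, are solved with probability $9/10$ in nearly linear time plus $\tO(sM/\e)$. Feasibility is assumed, but Slater's condition is not (Theorem~\ref{th_qp}).
\item For a feasible system with any sparsity pattern and rows of $\ell_1$-norm at most one, the expected time is $\tO(\nnz+\sum_i d_i|x_i^*|/\e)$. Here $x^*$ is any solution and $d_i$ counts the nonzeros in column $i$ (Corollary~\ref{cor_vol}).
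\end{itemize}

The closest earlier work is that of Carmon, Jin, Sidford and Tian \cite{CJST20}. With the same constant $M$, they solve matrix games in time
$$\tO\Big(\nnz+\min\Big\{\frac{M^2}{\e^2},\ \frac{\sqrt{\nnz}\,M}{\e}\Big\}\Big).$$
Our term $sM/\e$ is smaller whenever $s<\min\{M/\e,\sqrt{\nnz}\}$. For an $n\times n$ matrix with $s$ and $M$ of order one and $\e=1/n$, the time drops from $\tO(n^{3/2})$ to $\tO(n)$.

For box-constrained $\ell_\infty$ regression with rows of $\ell_1$-norm at most one, Sherman \cite{Sherman} obtained $\tO(\nnz/\e)$. Sidford and Tian \cite{ST} refined this for solutions of small Euclidean norm, but the factor in front of $1/\e$ still grows polynomially with the dimension. The local flow algorithm of Li and Saranurak \cite{LS} avoids such a factor at the price of the rate $\e^{-3}$. Recent bounds on the number of matrix-vector products \cite{KOS} and of subgradient calls on the $\ell_1$-ball \cite{Loginov} count operations with full vectors. Such methods, like interior-point methods, can be preferable when $\e$ is very small compared with the inverse dimension.

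The method has several known ingredients. It samples the difference from a reference point, as in \cite{CJST19}, \cite{AM}, and bounds the variance in local norms, as in \cite{CJST20}. Its mean direction is related to that of Tseng \cite{Tseng}, and its mirror map is the hyperbolic entropy of \cite{GHS}. The noise is controlled by an auxiliary sequence in the manner of \cite{NJLS}. The new feature is that the reference point is never recomputed as a whole. It is a second MD iterate, updated one entry at a time, and the sampling rates are chosen so that the decrease of the potential pays for the work.

Section II states the problem. Section III presents the algorithm and its convergence proof. Section IV derives the complexity bounds listed above, and Section V contains remarks on other norms and on non-smooth constraints.

\section{Preliminaries and Problem Statement}

We write $\lVert\cdot\rVert$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\one$ for the vector of ones, and $S_n$ for the unit simplex in $\mathbb{R}^n$. The letter $C$ denotes absolute constants, which may differ from line to line. The notation $\tO$ hides powers of logarithms of the quantities inside it.

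Real arithmetic, comparisons, elementary functions and drawing a uniform random number have unit cost. Each row and column of a matrix is available as a list of its nonzeros. Entries of input vectors are available by index, and output vectors are lists of nonzeros.

Let $B$ be an $n\times n$ $(s,M)$-matrix with $\langle Bw,w\rangle\ge0$ for all $w$, and let $\psi$ be a proper closed convex function. All our problems reduce to the inclusion
\begin{equation}\label{problem}
0\in Bw+\partial\psi(w).
\end{equation}
We assume that it has a solution $u$ with $\lVert u\rVert_1\le R$. The quality of a point $w$ is measured by
$$G(w,p)=\langle Bw,w-p\rangle+\psi(w)-\psi(p),\quad p\in\mathrm{dom}\,\psi.$$
This function is convex in $w$. For $K>0$ put
$$\mathrm{Prox}_K(p)=\arg\min_w\Big\{\psi(w)+\frac K2\lVert w-p\rVert^2\Big\}.$$

We consider two kinds of $\psi$.

\textbf{Separable case.} The function $\psi$ is a sum of functions of disjoint blocks, each of at most $q$ coordinates. An oracle computes the proximal mapping of one block. We are given the list of the $n_0$ blocks whose function is not minimized at zero.

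\textbf{Simplex case.} The function $\psi$ is $\langle c,w\rangle$ plus the indicator of a product of two simplices of the form $\{x\ge0:\sum_ix_i=\mathrm{const}\}$. A solution of (\ref{problem}) exists by compactness. In this case we put $q=1$.

\section{Stochastic Mirror Descent}

Until Theorem~\ref{th_main} we assume that $M=1$ and $R\ge1$. The accuracy will be set by rescaling.

Algorithm~\ref{MD} keeps two dual vectors $\theta,\varphi$ and their mirror images $z,a$. The product $Ba$ is known exactly. The counter $W$ measures the work done, and the positive integer $N$ is its budget. The function $\sinh$ is applied entrywise.

\begin{algorithm}[H]
\caption{Stochastic Mirror Descent with Two Iterates}\label{MD}
\begin{algorithmic}[1]
\Procedure{MD}{$B,\psi,s,N$}
\State $K\gets4s$, \ $\delta\gets1/(sN)$
\State $\theta,\varphi,w_{\rm sum}\gets0$, \ $H,W\gets0$
\Repeat
\State $z\gets\delta\sinh\theta$, \ $a\gets\delta\sinh\varphi$
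\State $w\gets\mathrm{Prox}_K(z-Ba/K)$
\State $r\gets K(z-w)$, \ $\Delta\gets w-a$
\State $\lambda_i\gets r_i^2+K(|z_i|+|w_i|)$ for all $i$
\State $\mu_i\gets\Delta_i^2+|w_i|+|a_i|$ for all $i$
\State $h\gets\big(50+\sum_i(\lambda_i+\mu_i)\big)^{-1}$
\State $w_{\rm sum}\gets w_{\rm sum}+hw$
\State $H\gets H+h$, \ $W\gets W+1$
\State draw one event: (entry, $i$) with probability $h\lambda_i$, (column, $i$) with probability $h\mu_i$, or idle with probability $50h$
\If{the event is (entry, $i$)}
\State $\theta\gets\theta-(r_i/\lambda_i)e_i$
\ElsIf{the event is (column, $i$)}
\State $\theta\gets\theta-(\Delta_i/\mu_i)(B+I)e_i$
\State $\varphi\gets\varphi+(\Delta_i/\mu_i)e_i$, \ $W\gets W+s$
\EndIf
\Until{$H\ge1/50$ or $W\ge N$}
\State\Return $\bar w=w_{\rm sum}/H$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Number the iterations $k=0,\dots,\tau-1$, and let $H$ and $W$ denote the final values of the counters. Since $h_k\le1/50$, every run has
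\begin{equation}\label{caps}
\tau\le N,\qquad W\le N+s,\qquad H\le1/25.
\end{equation}
We omit the index $k$ within one iteration. The weights satisfy
\begin{equation}\label{weights}
\lambda_i\ge\max\{|r_i|,r_i^2\},\qquad\mu_i\ge\max\{|\Delta_i|,\Delta_i^2\},
\end{equation}
and we read $0/0$ as $0$.

The analysis rests on three lemmas. The first describes the mean direction of a step.

\begin{lemma}\label{lem_dir}
The vector $v=r+B\Delta$ belongs to $Bw+\partial\psi(w)$, and $\langle v,w-u\rangle\ge0$. With
$$D=\langle v,w-u\rangle+\frac12\lVert\Delta\rVert^2+\frac1{2K}\lVert r\rVert^2$$
we have
\begin{equation}\label{descent}
\langle v+\Delta,z-u\rangle-\langle\Delta,a-u\rangle\ge D.
\end{equation}
Moreover,
\begin{equation}\label{growth}
\lVert w\rVert_1\le3\sqrt q\,\big(R+\lVert z\rVert_1+\lVert a\rVert_1\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The optimality condition for $w$ is $r-Ba\in\partial\psi(w)$, so $v\in Bw+\partial\psi(w)$. Monotonicity of $B+\partial\psi$ gives $\langle v,w-u\rangle\ge0$.

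The left side of (\ref{descent}) is $\langle v,z-u\rangle+\langle\Delta,z-a\rangle$. After the substitution $z=w+r/K$ it becomes
\begin{equation}\label{expand}
\langle v,w-u\rangle+\lVert\Delta\rVert^2+\frac{\lVert r\rVert^2+\langle(B+I)\Delta,r\rangle}K.
\end{equation}
By the Cauchy--Schwarz inequality in each row,
$$\lVert Bx\rVert^2\le\sum_j\sum_{i:B_{ji}\ne0}x_i^2\le s\lVert x\rVert^2.$$
Hence $\lVert(B+I)\Delta\rVert\le\sqrt K\lVert\Delta\rVert$, and
$$\frac{|\langle(B+I)\Delta,r\rangle|}K\le\frac12\lVert\Delta\rVert^2+\frac1{2K}\lVert r\rVert^2.$$
Together with (\ref{expand}) this proves (\ref{descent}).

In the simplex case $\lVert w\rVert_1=\lVert u\rVert_1\le R$. In the separable case, $u=\mathrm{Prox}_K(u-Bu/K)$, and the proximal mapping is nonexpansive in the Euclidean norm on each block. The columns of $B$ have $\ell_1$-norm at most $\sqrt s\le K$. Therefore
$$\lVert w-u\rVert_1\le\sqrt q\,\big(\lVert z-u\rVert_1+\lVert a-u\rVert_1\big),$$
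which gives (\ref{growth}).
\end{IEEEproof}

Define the accumulated noise
\begin{equation}\label{noise}
\xi^k=\theta^k+\varphi^k+\sum_{l<k}h_lv^l
\end{equation}
and the potential
\begin{align*}
P_k&=\delta\sum_j\big(\cosh\theta_j^k+\cosh\varphi_j^k+\cosh\xi_j^k-3\big),\\
\Phi_k&=P_k-\langle\theta^k+\varphi^k,u\rangle+2R\,\mathrm{arsinh}(2R/\delta).
\end{align*}
Maximization over $t$ shows that
$$tu_j-\frac\delta2(\cosh t-1)\le|u_j|\,\mathrm{arsinh}(2|u_j|/\delta).$$
Applying this with $t=\theta_j^k$ and $t=\varphi_j^k$, we get
\begin{equation}\label{coercive}
\Phi_k\ge P_k/2\ge0.
\end{equation}
The next lemma shows that this potential controls both the error and the work.

\begin{lemma}\label{lem_pot}
Let $\Lambda=\ln(5sRN)$ and
$$Z=\Phi_\tau+\sum_{k<\tau}h_k(\Phi_k+D_k).$$
Then
\begin{equation}\label{moments}
\E Z\le42R\Lambda,\qquad\E W\le Cs\sqrt q\,R\Lambda.
\end{equation}
On every run, $\sum_{k<\tau}h_k\lVert w^k\rVert_1\le C\sqrt q\,(R+Z)$.
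\end{lemma}
\begin{IEEEproof}
Let $\E_k$ be the expectation conditional on the draws before iteration $k$. These draws determine $h_k$ and the event $\{k<\tau\}$. On this event denote the increments in iteration $k$ by $\dd\theta,\dd\varphi,\dd\xi$. Then
\begin{equation}\label{means}
\E_k\dd\theta=-h(v+\Delta),\quad\E_k\dd\varphi=h\Delta,\quad\E_k\dd\xi=0.
\end{equation}

By (\ref{weights}) and the bound on the columns of $B$,
$$\lVert\dd\theta\rVert\le2,\quad\lVert\dd\varphi\rVert\le1,\quad\lVert\dd\theta+\dd\varphi\rVert\le1.$$
The vector $\dd\xi$ is $\dd\theta+\dd\varphi$ minus its conditional mean. Thus $\lVert\dd\xi\rVert\le2$ and
\begin{equation}\label{total_var}
\E_k\big[\lVert\dd\theta\rVert^2+\lVert\dd\varphi\rVert^2+\lVert\dd\xi\rVert^2\big]\le6.
\end{equation}
By (\ref{weights}) and the bound on the rows of $B$, for every $j$
\begin{equation}\label{coord_var}
\E_k(\dd\theta_j)^2=h\Big(\frac{r_j^2}{\lambda_j}+\sum_i(B+I)_{ji}^2\frac{\Delta_i^2}{\mu_i}\Big)\le5h.
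\end{equation}
In the same way $\E_k(\dd\varphi_j)^2\le h$ and
$$\E_k(\dd\xi_j)^2\le\E_k(\dd\theta_j+\dd\varphi_j)^2\le2h.$$

For $|x|\le2$ we have $e^{|x|}-1-|x|\le2x^2$, and so
\begin{multline*}
\cosh(t+x)\le\cosh t+x\sinh t\\+2x^2(\cosh t-1)+2x^2.
\end{multline*}
Apply this to each term of $P_{k+1}$ and take $\E_k$. By (\ref{means}) and (\ref{descent}), the terms of $\Phi_{k+1}-\Phi_k$ that are linear in the increments contribute
$$\langle z-u,\E_k\dd\theta\rangle+\langle a-u,\E_k\dd\varphi\rangle\le-h_kD_k.$$
By (\ref{coord_var}) and the two bounds after it, the terms $2x^2(\cosh t-1)$ contribute at most $10h_kP_k\le20h_k\Phi_k$. By (\ref{total_var}), the terms $2x^2$ contribute at most $12\delta$. Hence
$$\E_k\Phi_{k+1}\le(1+21h_k)\Phi_k-h_k(\Phi_k+D_k)+12\delta.$$

Put $\Pi_k=\prod_{l<k}(1+21h_l)$. The number $\Pi_{k+1}$ is known before the draw in iteration $k$, and $1\le\Pi_k\le e^{21/25}<3$ by (\ref{caps}). Divide the last inequality by $\Pi_{k+1}$, multiply by the indicator of $\{k<\tau\}$, take expectations and sum over $k<N$. This gives
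$$\E\Big[\frac{\Phi_\tau}{\Pi_\tau}+\sum_{k<\tau}\frac{h_k(\Phi_k+D_k)}{\Pi_{k+1}}\Big]\le\Phi_0+12\delta N.$$
All terms on the left are nonnegative. Since $\Phi_0\le2R\Lambda$ and $\delta N\le1$, we get $\E Z\le6R\Lambda+36\le42R\Lambda$.

We turn to the work. One iteration adds at most $s+2$ elements to the supports of $\theta$ and $\varphi$ together. Since $|\sinh t|\le(\cosh t-1)+1$,
$$\lVert z^k\rVert_1+\lVert a^k\rVert_1\le P_k+\delta(s+2)N\le2\Phi_k+3.$$
With (\ref{growth}) this yields
\begin{equation}\label{mass}
\lVert z^k\rVert_1+\lVert a^k\rVert_1+\lVert w^k\rVert_1\le C\sqrt q\,(R+\Phi_k),
\end{equation}
and the last claim of the lemma follows. By the definition of $h$, the conditional mean of the increase of the work counter is
$$1+sh\sum_i\mu_i=h\Big(50+\sum_i\lambda_i+(s+1)\sum_i\mu_i\Big).$$
Here $\lVert r\rVert^2+(s+1)\lVert\Delta\rVert^2\le8sD$, and (\ref{mass}) bounds the remaining parts of the weights. So this mean is at most
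$$Cs\sqrt q\,h_k(R+\Phi_k+D_k).$$
Summing over $k<\tau$ gives $\E W\le Cs\sqrt q\,(R+\E Z)$.
\end{IEEEproof}

The third lemma shows that the counter $W$ reflects the actual cost.

\begin{lemma}\label{lem_cost}
Let $N\ge s$. In the separable case, every run of Algorithm~\ref{MD} can be carried out with $O(N+n_0)$ calls of the block oracle and
$$O\big(q(N+n_0)\ln(2q(N+n_0))\big)$$
operations. In the simplex case it takes $O((n+N)\ln(2n))$ operations.
\end{lemma}
\begin{IEEEproof}
An entry step changes one entry of $z$. A column step changes $O(s)$ entries of $z$, $a$ and $Ba$. By (\ref{caps}) there are $O(N)$ such changes in total.

In the separable case, store only the $n_0$ listed blocks and the blocks in which a change has occurred. Elsewhere $z$, $a$, $Ba$, $w$ and the weights vanish. After a change, recompute $w$ and the weights in one block. Keep the stored coordinates in a balanced search tree with subtree sums of the weights. This gives $h$ and the random draw in logarithmic time. The entry $i$ of $w_{\rm sum}$ is updated only when $w_i$ changes and at the end, by adding the old $w_i$ times the growth of $H$ since the previous update.

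In the simplex case, treat each simplex separately. We have $w_i=\max\{\pi_i-\nu,0\}$, where $\pi=z-(Ba+c)/K$ and the number $\nu$ gives the prescribed sum. As in \cite{Duchi}, keep the coordinates in a balanced tree sorted by $\pi_i$, with subtree counts and subtree sums of $\pi_i$. One descent of the tree finds $\nu$.

If $\pi_i>\nu$, the weights $\lambda_i,\mu_i$ are quadratic polynomials in $\nu$ whose coefficients depend only on $z_i,a_i,\pi_i$. Otherwise they depend only on $z_i,a_i$. Store subtree sums of the coefficients of both expressions. The set $\{i:\pi_i>\nu\}$ and its complement are unions of $O(\ln(2n))$ subtrees, so $h$ and the draw again take logarithmic time.

To maintain $w_{\rm sum}$, add the pair $(h,h\nu)$ to a tag at the root of each subtree forming $\{i:\pi_i>\nu\}$. Tags are passed to the children whenever a node is visited or rotated. Before $\pi_i$ changes, and at the end, collect the total tag $(t_1,t_2)$ of coordinate $i$, add $\pi_it_1-t_2$ to its entry of $w_{\rm sum}$, and reset its tag. Each change thus costs one deletion and one insertion.
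\end{IEEEproof}

We now return to arbitrary $M$ and $R$.

\begin{theorem}\label{th_main}
Let $B$ and $\psi$ be as in Section II, and let (\ref{problem}) have a solution of $\ell_1$-norm at most $R$. Let $\rho=MR/\e\ge1$ and $L=\ln(3sq\rho)$. After a rescaling, Algorithm~\ref{MD} with a budget
$$N=O\big(s\sqrt q\,\rho L^2\big)$$
returns $\bar w\in\mathrm{dom}\,\psi$ such that, with probability at least $9/10$,
\begin{equation}\label{gap}
G(\bar w,p)\le\e\,(R+\lVert p\rVert_1)\quad\text{for all }p\in\mathrm{dom}\,\psi
\end{equation}
and $\lVert\bar w\rVert_1\le C\sqrt q\,RL$.
\end{theorem}
\begin{IEEEproof}
Let $C_0\ge3$ be an absolute constant to be chosen, and put
$$\gamma=\frac\e{C_0ML},\qquad N=\big\lceil C_0^2s\sqrt q\,\rho L^2\big\rceil.$$
Run the algorithm on $\hat B=B/M$ and $\hat\psi(w)=\psi(\gamma w)/(M\gamma^2)$, and multiply its output $\hat w$ by $\gamma$. The rescaled problem has the solution $\hat u=u/\gamma$, of $\ell_1$-norm at most $\hat R=R/\gamma=C_0\rho L$. Its function $\hat G$ satisfies
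$$G(\gamma w,\gamma p)=M\gamma^2\hat G(w,p).$$
Also $\Lambda=\ln(5s\hat RN)\le CL\ln C_0$. Until $C_0$ is fixed, the constants $C$ do not depend on it.

By (\ref{moments}), $\E W/N\le C(\ln C_0)/C_0$, which is at most $1/20$ for large $C_0$. By Markov's inequality, with probability at least $9/10$,
$$W<N\quad\text{and}\quad Z\le840\hat R\Lambda.$$
Consider such a run. It stops with $H\ge1/50$. By (\ref{coercive}), each coordinate $t$ of $\theta^\tau$, $\varphi^\tau$ or $\xi^\tau$ satisfies
$$\cosh t\le1+2Z/\delta\le1+336\Lambda e^\Lambda,$$
so $|t|\le C\Lambda$. Now (\ref{noise}) gives
$$\Big\lVert\sum_{k<\tau}h_kv^k\Big\rVert_\infty\le C\Lambda.$$
Since $v^k\in\hat Bw^k+\partial\hat\psi(w^k)$, we have $\hat G(w^k,p)\le\langle v^k,w^k-p\rangle$. By convexity, for all $p\in\mathrm{dom}\,\hat\psi$,
\begin{align*}
H\hat G(\hat w,p)&\le\sum_{k<\tau}h_k\langle v^k,w^k-\hat u\rangle+\Big\langle\sum_{k<\tau}h_kv^k,\hat u-p\Big\rangle\\
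&\le Z+C\Lambda(\hat R+\lVert p\rVert_1).
\end{align*}
In the original variables this reads
$$G(\bar w,p)\le CM\gamma\Lambda\,(R+\lVert p\rVert_1).$$
As $M\gamma\Lambda\le C\e(\ln C_0)/C_0$, a large $C_0$ gives (\ref{gap}). The bound on $\lVert\bar w\rVert_1$ follows from the last claim of Lemma~\ref{lem_pot}.
\end{IEEEproof}

\section{Complexity of Sparse Problems}

\subsection{Linear inequalities}

\begin{theorem}\label{th_lin}
Let $A$ be an $(s,M)$-matrix and let $Ax\le b$ be feasible. Let $R_*$ be the least $\ell_1$-norm of a solution, and put $\rho=1+MR_*/\e$. There is a randomized method that receives $s$, $M$, $\e$ and the list $J=\{j:b_j<-\e/3\}$, but not $R_*$, and runs in expected time
$$O\big(s\rho\ln^3(3s\rho)\big).$$
Its output always satisfies $Ax\le b+\e\one$.
\end{theorem}

The list $J$ is an initial segment of the constraints violated at the origin, if these are given in the order of decreasing violation. We always assume that they are given in one of these two forms.

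\begin{IEEEproof}
Let $\eta=\e/3$, and let $x^*$ be a solution of norm $R_*$. Then
$$\eta|J|\le\lVert Ax^*\rVert_1\le\sqrt s\,MR_*,$$
so $|J|\le3\sqrt s\,\rho$. For $w=(x,y)$ put
\begin{equation}\label{skew}
B=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.
\end{equation}
Let $\psi(x,y)=\langle b+\eta\one,y\rangle$ for $y\ge0$, and $+\infty$ otherwise. This is the separable case with $q=1$ and $n_0=|J|$, and $u=(x^*,0)$ solves (\ref{problem}).

The method works in stages $t=0,1,\dots$. Stage $t$ applies Theorem~\ref{th_main} with accuracy $\eta$ and the guess $R=2^t\eta/M$, so that $L=\ln(3s2^t)$. The cost bound of Lemma~\ref{lem_cost} holds whether or not the guess is valid. For $y\ge0$,
\begin{multline*}
G(\bar w,(x^*,y))=\langle\bar y,b+\eta\one-Ax^*\rangle\\+\langle y,A\bar x-b-\eta\one\rangle,
\end{multline*}
and the first term is nonnegative. Suppose $R\ge R_*$. Letting $y$ tend to infinity along each $e_j$ in (\ref{gap}), we get with probability at least $9/10$
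\begin{equation}\label{good}
A\bar x\le b+2\eta\one,\qquad\lVert\bar x\rVert_1\le CRL.
\end{equation}

To check the answer cheaply, we first make it sparser. Let $\alpha=\eta/(C_1M\sqrt L)$ with a large absolute constant $C_1$. Independently replace each entry with $|\bar x_i|<\alpha$ by $\alpha\,\mathrm{sign}\,\bar x_i$ with probability $|\bar x_i|/\alpha$, and by zero otherwise. Call the result $x$. By Hoeffding's inequality, for each $j$,
$$\mathbb{P}\big((Ax-A\bar x)_j>\eta\big)\le e^{-2\eta^2/(\alpha M)^2}=e^{-2C_1^2L}.$$
The vector $\bar x$ has $O(N)$ nonzeros, so only $O(sN)\le e^{CL}$ rows are affected. For large $C_1$, with probability at least $19/20$, no row increases by more than $\eta$. Under (\ref{good}), the expected number of nonzeros of $x$ is at most
$$\lVert\bar x\rVert_1/\alpha\le C2^tL^{3/2}.$$

If $x$ has more than $20$ times the last number of nonzeros, go to the next stage. Otherwise scan the columns in its support, and check $(Ax)_j\le b_j+\e$ in the rows they meet and in the rows of $J$. In all other rows this inequality holds automatically. Return $x$ if the check succeeds, and go to the next stage if it fails.

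Stage $t$ costs $O(T_t\ln(2T_t))$, where $T_t=s2^tL^2+|J|$. The first stage $t_0$ with $R\ge R_*$ has $2^{t_0}\le6\rho$. From this stage on, each stage succeeds with probability at least $4/5$, so stage $t_0+i$ is reached with probability at most $5^{-i}$. Summing the costs proves the theorem.
\end{IEEEproof}

A standard splitting of rows and columns into trees removes the sparsity assumption.

\begin{corollary}\label{cor_vol}
Let $A$ have no zero rows or columns, let its rows have $\ell_1$-norm at most one, and let column $i$ have $d_i$ nonzeros. If $Ax^*\le b$, then a point with $Ax\le b+\e\one$ can be found in expected time
$$\tO\Big(\nnz+\frac1\e\sum_id_i|x_i^*|\Big).$$
\end{corollary}
\begin{IEEEproof}
Let $\ell=\lceil\log_2\nnz\rceil$. For column $i$, build a binary tree of depth at most $\ell$ with $d_i$ leaves and $2d_i-1$ nodes. Give each node a variable, with $x_i$ at the root, and require each child to equal its parent. Call the leaf variables $x_{ji}$, one for each $A_{ji}\ne0$.

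For row $j$, build a similar tree whose leaves carry the values $t=x_{ji}\,\mathrm{sign}\,A_{ji}$ and the weights $\omega=|A_{ji}|$. An inner node with children $(t',\omega')$ and $(t'',\omega'')$ gets the weight $\omega=\omega'+\omega''$, a new variable $t$, and the equation $t=(\omega't'+\omega''t'')/\omega$. At the root require $\omega t\le b_j$.

Write each equation as two inequalities. The new system has size $O(\nnz)$ and a $(6,\sqrt6)$-matrix. A variable of a row tree is an average of the leaves below it, and each leaf has at most $\ell$ ancestors. Hence $x^*$ extends to a solution of $\ell_1$-norm at most $(2+\ell)\sum_id_i|x_i^*|$.

Suppose the new system is satisfied up to $\e'$. Then $|x_{ji}-x_i|\le\ell\e'$, and at the root of row $j$ we have $|\omega t-\sum_iA_{ji}x_{ji}|\le\ell\e'$. Thus $(Ax)_j\le b_j+(2\ell+1)\e'$. Apply Theorem~\ref{th_lin} with $\e'=\e/(2\ell+1)$.
\end{IEEEproof}

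\subsection{Problems on the simplex}

The following problem contains the convex case of the example in \cite{Bayandina}:
\begin{gather}
f(x)=\frac12\langle x,Qx\rangle+\langle c,x\rangle\rightarrow\min_{x\in S_n},\label{qp_f}\\
\mathrm{s.t.}\quad g(x)=\max_{1\le j\le m}(Ax-b)_j\le0.\label{qp_g}
\end{gather}

\begin{theorem}\label{th_qp}
Let $A$ and $Q$ be $(s,M)$-matrices with $\nnz$ nonzeros in total. Let $Q$ be symmetric and positive semidefinite, $\lVert c\rVert_\infty\le M$ and $0<\e\le M$. Suppose (\ref{qp_f}), (\ref{qp_g}) is feasible, with optimal value $f_*$. Then in time
$$\tO\big(n+m+\nnz+sM/\e\big)$$
one can find $x\in S_n$ such that, with probability at least $9/10$,
$$f(x)\le f_*+\e,\qquad g(x)\le\e.$$
In the same time and with the same probability one can find strategies with duality gap at most $\e$ in the game $\min_{x\in S_n}\max_{y\in S_m}\langle y,Ax\rangle$.
\end{theorem}
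\begin{IEEEproof}
For the game, take $B$ from (\ref{skew}) and let $\psi$ be the indicator of $S_n\times S_m$. Then $\max_pG(\bar w,p)$ is the duality gap. Apply Theorem~\ref{th_main} with $R=2$ and accuracy $\e/4$, and use Lemma~\ref{lem_cost}.

For the quadratic problem, put $\eta=\e/2$. Let $x_\eta$ minimize $f$ on $S_n$ subject to $g\le\eta$, and write $f_\eta=f(x_\eta)$. This relaxed problem has a strictly feasible point, so there is $\kappa\ge0$ with
\begin{equation}\label{mult}
f(x)+\kappa\,(g(x)-\eta)\ge f_\eta\quad\text{for all }x\in S_n.
\end{equation}
At a solution of the original problem, (\ref{mult}) gives
\begin{equation}\label{slack}
f_\eta+\kappa\eta\le f_*.
\end{equation}
Since $|f|\le3M/2$ on $S_n$, we have $\kappa'=\max\{\kappa,1\}\le3M/\eta$.

For each power of two $Y$ with $2\le Y\le12M/\eta$, take the variables $x\in S_n$ and $(y,y_0)\in S_{m+1}$, the matrix
$$B=\begin{pmatrix}Q/Y&A^T&0\\-A&0&0\\0&0&0\end{pmatrix},$$
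and the linear term $\langle c,x\rangle/Y+\langle b+\eta\one,y\rangle$. This $B$ is a monotone $(2s,2M)$-matrix. Apply Theorem~\ref{th_main} with $R=2$ and accuracy $\eta/16$, and evaluate $f(\bar x)$ and $g(\bar x)$ exactly. Among the candidates with $g\le\e$, return one with the least $f$. If there is none, return any point of $S_n$. Lemma~\ref{lem_cost} gives the stated time.

One of the values $Y$ satisfies $2\kappa'\le Y\le4\kappa'$. Suppose (\ref{gap}) holds in the corresponding run. Take $p=(x_\eta,y,y_0)$, where $(y,y_0)\in S_{m+1}$ maximizes $\langle y,A\bar x-b-\eta\one\rangle$. The maximum equals $[g(\bar x)-\eta]_+$. Using $Ax_\eta\le b+\eta\one$ and the convexity of $f$, we obtain
$$\frac{f(\bar x)-f_\eta}Y+[g(\bar x)-\eta]_+\le G(\bar w,p)\le\frac\eta4.$$
By (\ref{mult}), the first term is at least $-\frac12[g(\bar x)-\eta]_+$. Hence $g(\bar x)\le3\eta/2\le\e$. By (\ref{slack}),
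$$f(\bar x)\le f_\eta+\kappa'\eta\le f_*+\eta.$$
So this candidate passes the test, and the returned point has no larger value of $f$.
\end{IEEEproof}

\subsection{A lower bound}

We use the following theorem of Erd\H{o}s \cite{Erdos}. If $|x_1|,\dots,|x_l|\ge1/2$ and the signs $\sigma_i$ are independent and uniform, then $\sum_i\sigma_ix_i$ lies in a given half-open interval of length one with probability at most
\begin{equation}\label{erdos}
2^{-l}\binom l{\lfloor l/2\rfloor}\le\min\Big\{\frac12,\frac1{\sqrt l}\Big\}.
\end{equation}

\begin{theorem}\label{th_low}
Let $s\ge4$ and $MR/\e\ge480s$. Consider the systems $Ax\le b$ that have an $(s,M)$-matrix and a solution of $\ell_1$-norm at most $R$. Suppose a randomized method returns, for each of them, a point with $Ax\le b+\e\one$ with probability at least $2/3$. Then on one of them it reads $\Omega(sMR/\e)$ entries of $A$ in expectation. This holds even if $b$ and the absolute values of all entries are known in advance.
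\end{theorem}
\begin{IEEEproof}
Rescaling $A$ and $x$ preserves $MR/\e$, so we may assume $M=2$, $\e=1/12$ and $R\ge20s$. Put $d=\lfloor s/2\rfloor-1\ge s/5$. Let $k$ be the largest multiple of $d$ not exceeding $R/20$. Then $k\ge R/40$.

Split $\{1,\dots,k\}$ into groups of size $d$, and write $i\sim j$ for indices in the same group. With independent uniform signs $\sigma_{ji}$, consider the equations
$$x_j=1,\qquad x_j'=\frac1{\sqrt d}\sum_{i\sim j}\sigma_{ji}x_i,\qquad j=1,\dots,k,$$
each written as two inequalities. The matrix is an $(s,2)$-matrix. The unique solution has expected $\ell_1$-norm at most $2k\le R/10$. Hence the system is in our class with probability at least $9/10$.

Suppose the method reads fewer than $kd/40$ entries in expectation on every system of the class. By Markov's inequality, it gives a correct answer after reading fewer than $kd/2$ signs with probability at least
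$$\frac9{10}\Big(\frac23-\frac1{20}\Big)>\frac12.$$

Now condition on its random choices and on any sequence of fewer than $kd/2$ signs after which it stops. The output $(x,x')$ is fixed, and the unread signs are still independent and uniform. Some $j$ has $l>d/2$ unread signs $\sigma_{ji}$. A correct output must have all $x_i\ge1/2$. In addition, the sum of the $l$ unread terms $\sigma_{ji}x_i$ must lie in a fixed closed interval of length $\sqrt d/6$.

If this length is less than one, (\ref{erdos}) bounds the probability by $1/2$. Otherwise the interval is covered by at most $\sqrt d/3$ half-open unit intervals, and the probability is at most $\sqrt2/3<1/2$. This is a contradiction, and $kd/40=\Omega(sR)$.
\end{IEEEproof}

\section{Remarks}

\textbf{Remark 1}. The bound in \cite{Nesterov14} involves the Euclidean norm of a solution, while ours involves the larger $\ell_1$-norm. For fixed $s$ this costs at most logarithmic factors. Let a solution satisfy $\lVert x^*\rVert_p\le R_p$ with $1\le p<\infty$, and delete its entries of modulus below $\alpha=\e/(2\sqrt sM)$. Each row of $Ax^*$ changes by at most $\e/2$, and the remaining vector has $\ell_1$-norm at most $R_p^p\alpha^{1-p}$. Apply Theorem~\ref{th_lin} to $b+(\e/2)\one$ with accuracy $\e/2$. For fixed $s$ and $p$ the expected time is
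$$\tO\big(1+(MR_p/\e)^p\big),$$
and the method does not need to know $p$. The exponent cannot be improved: the system $Mx_i\ge2\e$, $1\le i\le(MR_p/(2\e))^p$, forces all these entries of the output to be nonzero.

\textbf{Remark 2}. The rate $1/\e$ extends to non-smooth convex constraints if projections onto them are available. Let the constraints be $x_{I_j}\in\mathcal{C}_j$, where the sets $\mathcal{C}_j$ are closed and convex, $|I_j|\le s$, and each variable occurs in at most $s$ constraints. Suppose a feasible point $x^*$ has $\lVert x^*\rVert_1\le R$ with a known $R\ge\e$, and the $n_0$ sets not containing zero are listed.

In (\ref{skew}), let $A$ map $x$ to the collection of vectors $x_{I_j}$. This is an $(s,\sqrt s)$-matrix. Let $\psi(x,y)=\sum_j\psi_j(y_j)$, where $\psi_j$ is the support function of $\mathcal{C}_j$. Then $q=s$ and $(x^*,0)$ solves (\ref{problem}). By Moreau's identity, a call of the block oracle is one Euclidean projection onto $\mathcal{C}_j$. Taking $p=(x^*,ty)$ in (\ref{gap}) and letting $t\to\infty$ gives
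$$\langle y_j,\bar x_{I_j}\rangle\le\psi_j(y_j)+\e\lVert y_j\rVert_1\quad\text{for all }j\text{ and }y_j.$$
Thus, with probability at least $9/10$, every $\bar x_{I_j}$ is within $\e$ of $\mathcal{C}_j$ in the $\ell_\infty$-norm. This takes $\tO(n_0+s^2R/\e)$ projections and $\tO(sn_0+s^3R/\e)$ other operations.

\textbf{Remark 3}. In Corollary~\ref{cor_vol}, bounds $|x_i|\le1$ can be added as rows and then enforced exactly by clipping, which at most doubles the error. For such problems $\sum_id_i|x_i^*|=O(\nnz)$. So for feasible systems the corollary recovers the bound $\tO(\nnz/\e)$ of \cite{Sherman}, and improves it when this sum is much smaller than $\nnz$.

\textbf{Remark 4}. The systems in Theorem~\ref{th_low} have $\Theta(sMR/\e)$ nonzeros. The theorem therefore settles the dimension-independent complexity of linear inequalities in its range of parameters. It does not show that the term $sM/\e$ in Theorem~\ref{th_qp} is needed in addition to the time for reading the input.

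\section{Conclusion}

A stochastic MD with two coupled iterates has the rate $1/\e$, up to logarithms, while touching one entry or one sparse column per step. For feasible linear inequalities with an $(s,M)$-matrix and a solution of $\ell_1$-norm at most $R$, the dimension-independent complexity is $sMR/\e$ up to logarithmic factors, provided that $s\ge4$ and $MR/\e\ge480s$. The same algorithm handles sparse matrix games, constrained convex quadratic problems on the simplex, and sparse convex constraints given by projections.

\begin{thebibliography}{99}

\bibitem{Nesterov14} Yu. Nesterov, ``Subgradient methods for huge-scale optimization problems,'' \emph{Math. Program.}, vol. 146, 2014.

\bibitem{GK} M. Grigoriadis and L. Khachiyan, ``A sublinear-time randomized approximation algorithm for matrix games,'' \emph{Oper. Res. Lett.}, vol. 18, 1995.

\bibitem{Bayandina} A. Bayandina, ``Adaptive stochastic mirror descent for constrained optimization,'' arXiv preprint, May 2017.

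\bibitem{Nesterov05} Yu. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.

\bibitem{Nemirovski04} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol. 15, 2004.

\bibitem{CJST20} Y. Carmon, Y. Jin, A. Sidford, and K. Tian, ``Coordinate methods for matrix games,'' in \emph{Proc. FOCS}, 2020, arXiv:2009.08447.

\bibitem{Sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{Proc. STOC}, 2017.

\bibitem{ST} A. Sidford and K. Tian, ``Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow,'' in \emph{Proc. FOCS}, 2018, arXiv:1808.01278.

\bibitem{LS} J. Li and T. Saranurak, ``Local Sherman's algorithm for multi-commodity flow,'' arXiv:2501.10632, 2025.

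\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347, 2026.

\bibitem{Loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, ``The complexity of convex optimization with mismatched geometry,'' arXiv:2609.32910, 2026.

\bibitem{CJST19} Y. Carmon, Y. Jin, A. Sidford, and K. Tian, ``Variance reduction for matrix games,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{AM} A. Alacaoglu and Y. Malitsky, ``Stochastic variance reduction for variational inequality methods,'' in \emph{Proc. COLT}, 2022.

\bibitem{Tseng} P. Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.

\bibitem{GHS} U. Ghai, E. Hazan, and Y. Singer, ``Exponentiated gradient meets gradient descent,'' in \emph{Proc. ALT}, 2020.

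\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, 2009.

\bibitem{Duchi} J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra, ``Efficient projections onto the $\ell_1$-ball for learning in high dimensions,'' in \emph{Proc. ICML}, 2008.

\bibitem{Erdos} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.

\end{thebibliography}

\end{document}
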